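# Exact Robust Matrix Completion via the Nonconvex ADMM with a Fixed Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating direction method of multipliers (ADMM) for the factorized $\ell_1$ model, known as LMaFit, is a standard solver for robust matrix completion. Its objective is nonsmooth and its constraint is bilinear, and it has been used without a recovery guarantee. We prove that it converges linearly to the true matrix with high probability, when it is started from a clipped spectral estimate and run with any sufficiently large fixed penalty. For an incoherent $n\times n$ matrix of known rank, $O(n\log^2 n)$ random entries suffice. This bound hides polynomial factors in the rank, coherence, condition number, relative clipping level and inverse corruption margin. The corruptions must be independent of the sampling. They may be arbitrary on a small fraction of each row and column. Elsewhere they are independent, take each sign with probability bounded away from and below $1/2$, and leave the clipped data nearly unbiased. Bounded symmetric outliers may therefore affect any fixed fraction of the entries below one. The constant $1/2$ cannot be improved. The algorithm uses no continuation, smoothing, incoherence regularizer or sample splitting.

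## I. Introduction

Robust matrix completion (RMC) asks for a low-rank matrix, given a subset of its entries of which some are grossly wrong. Convex relaxations have a mature recovery theory [4]–[7], but they are expensive to solve. Large problems are therefore usually handled by writing the unknown matrix as a product of two thin factors.

The most direct factorized model minimizes the $\ell_1$ norm of the residual on the observed entries. Shen, Wen and Zhang [2] solve it by an ADMM, implemented in the LMaFit package, in which every step has a closed form.

Huang, Ma and Lai [1] point out that this method has no convergence guarantee. They replace the model by a penalized one on the Grassmann manifold, for which their alternating proximal gradient method reaches an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations. To obtain accurate solutions, they drive a soft-thresholding level toward zero by continuation. Their theorem does not say that the stationary point is the matrix sought.

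This leaves two questions. Does the ADMM converge? And can a factorized method recover the matrix exactly without shrinking its threshold?

We answer both affirmatively under random sampling, for the corruption model in the abstract and a clipped spectral initialization. The multiplier makes continuation unnecessary: the threshold stays fixed, and the iterates converge linearly to the true matrix.

The main difficulty is to keep the iterates incoherent. The usual tool is to compare the algorithm with a run in which one row of data is left out, using contraction to keep the two runs close. Here there is no contraction, because the optimal multiplier is far from unique. We show instead that the two runs stay close for a limited time. A descent inequality for single rows and columns then drives the error, within that time, to a level at which the comparison is no longer needed.

Section II reviews earlier work and summarizes our results. Section III describes the algorithm. Section IV gives the assumptions, lemmas and main theorem, and Section V concludes. Proofs are in the appendices.

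## II. Problem Formulation

### A. Related Work

Let $M=L+S\in\mathbb R^{n\times n}$, where $L$ has rank $r$ and $S$ contains the corruptions. We observe $M$ on a set $\Omega$, and $\mathcal P_\Omega$ sets the other entries to zero.

Minimizing a nuclear norm plus an $\ell_1$ norm recovers $L$ despite a constant fraction of random corruptions [4]–[6]. With full observations and random signs, the fraction may approach one [7].

The nonconvex methods with recovery guarantees in [8]–[10] remove outliers using a known sparsity level or a decreasing threshold. They tolerate a fraction at most of order $1/(\mu r)$, where $\mu$ is the coherence. The closest of these is the work of Wang and Wei [10], who use a leave-one-out argument to avoid both incoherence projections and sample splitting. A related argument is used in [11] to study the convex estimator. Without outliers, nearly optimal sample sizes are known for Riemannian methods [12].

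The model of [2] is
$$\min_{U,V,Z}\ \|\mathcal P_\Omega(Z-M)\|_1\quad\text{s.t.}\quad UV=Z, \tag{1}$$
with $U\in\mathbb R^{n\times r}$ and $V\in\mathbb R^{r\times n}$. Factorized $\ell_1$ objectives are studied in [13]–[15], but these works do not analyze the ADMM. The result in [2] is conditional: limit points are KKT points if successive differences of the iterates tend to zero.

General convergence theorems for the nonconvex ADMM [16], [17] control the multiplier through a smooth last block, which (1) lacks. The Riemannian ADMM of [18] creates such a block by smoothing. Local convergence for nonconvex composite problems is studied in [19]. A large penalty is not enough in general: [20] gives an $\ell_1$-regularized problem on a Stiefel manifold on which the ADMM fails to converge for every sufficiently large fixed penalty.

### B. Our setting and contributions

We analyze the ADMM for (1) with the true rank, a fixed penalty $\beta$ and a unit dual step. Under Assumptions 1–3 below, we prove the following.

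1. The primal iterates converge linearly to $L$, and the multipliers also converge linearly. To our knowledge, this is the first exact recovery theorem for this algorithm.
2. The number of observations needed is $n\log^2n$ times a polynomial in the problem parameters. Every iterate stays incoherent, although nothing in the algorithm enforces this.
3. The admissible fraction of random outliers does not depend on the rank. The condition on their signs is sharp (Proposition 8).

Our polynomial factors are not optimized. For purely deterministic corruptions, we do not improve the rank dependence of [8]–[10].

The proof builds on several known ideas. The Douglas–Rachford form of the ADMM is classical [24], and approximate nonexpansiveness on nonconvex sets appears in [25]. Leave-one-out analysis is developed in [21]–[23]. Stability of nonexpansive iterations over a bounded time is used in [26]. The new ingredients are the row and column descent inequality, its combination with a leave-one-out argument that needs no contraction, and an error bound that is uniform over all optimal multipliers.

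## III. The ADMM for Robust Matrix Completion

### A. Notation and geometry

We write $|\cdot|$ for the Euclidean norm of a vector, $e_i$ for a standard basis vector, and $X_i$ for the $i$-th row of $X$. The norms $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Put
$$\|X\|_{\rm rc}=n^{-1/2}\max_{i,j}\{|X_i|,\ |Xe_j|\}.$$
The map $\mathrm{clip}_t$ truncates each entry to $[-t,t]$.

Let $P_\star,Q_\star$ be the orthogonal projectors onto the column and row spaces of $L$. The tangent space $\mathcal T$ of the rank-$r$ matrices at $L$ has the projector
$$\mathcal P_{\mathcal T}(G)=G-(I-P_\star)G(I-Q_\star).$$

Let $\Gamma=\{(i,j)\in\Omega:S_{ij}\ne0\}$, $\Omega^\circ=\Omega\setminus\Gamma$ and $\Omega_i=\{j:(i,j)\in\Omega\}$. The directional derivative of the $\ell_1$ loss at $L$ is
$$f'(T)=\sum_{\Omega^\circ}|T_{ij}|-\sum_\Gamma \mathrm{sign}(S_{ij})\,T_{ij}.$$
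The set of optimal multipliers is
$$\mathcal Y=\{\Lambda=\mathcal P_\Omega\Lambda:\ \|\Lambda\|_\infty\le1,\ \ \Lambda=-\mathrm{sign}(S)\text{ on }\Gamma,\ \ \mathcal P_{\mathcal T}\Lambda=0\}.$$

### B. The algorithm

The augmented Lagrangian of (1) is
$$\mathcal L_\beta=\|\mathcal P_\Omega(Z-M)\|_1+\langle\Lambda,UV-Z\rangle+\tfrac\beta2\|UV-Z\|_F^2 .$$

**Algorithm 1** (the ADMM of [2] with a clipped spectral start).

*Input:* rank $r$, sampling rate $p$, clipping level $B$, penalty $\beta$.

Let $X_0$ be a best rank-$r$ approximation of $\widehat M=p^{-1}\mathcal P_\Omega(\mathrm{clip}_B M)$. Factor $X_0=U_0V_0$ by its SVD and set $\Lambda_{-1}=0$. For $k=0,1,\dots$:

1. $Z_k=\arg\min_Z\mathcal L_\beta(U_k,V_k,Z,\Lambda_{k-1})$.
2. $\Lambda_k=\Lambda_{k-1}+\beta(U_kV_k-Z_k)$.
3. $U_{k+1}=(Z_k-\Lambda_k/\beta)V_k^\dagger$.
4. $V_{k+1}=U_{k+1}^\dagger(Z_k-\Lambda_k/\beta)$.

The data are clipped only to compute $X_0$.

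Put $\tau=1/\beta$, $X_k=U_kV_k$ and $W_k=\tau\Lambda_k$. Steps 1 and 2 become
$$\Xi_k=X_k+W_{k-1},\qquad W_k=\mathrm{clip}_\tau\mathcal P_\Omega(\Xi_k-M),\qquad Z_k=\Xi_k-W_k. \tag{2}$$
Thus Step 1 is soft thresholding at the fixed level $\tau$. Each entry of $W_k$ and of $Z_k$ is a nondecreasing, 1-Lipschitz function of the same entry of $\Xi_k$.

Let $G_k=2W_k-W_{k-1}$, so that $Z_k-W_k=X_k-G_k$. Let $P_k,Q_k$ project onto the column and row spaces of $X_k$. Steps 3 and 4 project $X_k-G_k$ onto the column space of $(X_k-G_k)Q_k$, which is then the column space of $X_{k+1}$. Hence
$$X_{k+1}=X_k-G_kQ_k-P_{k+1}G_k(I-Q_k), \tag{3}$$
$$N_k:=X_{k+1}-Z_k+W_k=(I-P_{k+1})G_k(I-Q_k). \tag{4}$$
Since $G_k$ is supported on $\Omega$, an iteration costs $O(|\Omega|r+nr^2)$ operations.

All our descent and stability estimates start from the scalar identity
$$(x+w)^2=(z+w)^2-(x-z)^2-2zw+2x(x-z+w). \tag{5}$$

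## IV. Convergence Analysis for the ADMM

Let $\sigma=\sigma_r(L)$ and $d=pn$.

**Assumption 1** (Incoherence and sampling). The matrix $L$ is deterministic, and $|P_\star e_i|,|Q_\star e_j|\le\nu:=\sqrt{\mu r/n}$ for all $i,j$. Each position belongs to $\Omega$ with probability $p$, independently of the others and of $S$. The clipping level satisfies $B\ge\mu r\|L\|/n$.

**Assumption 2** (Corruptions). The entries of $S$ are independent, with deterministic entries allowed. There are $\rho\in(0,1/2]$ and a deterministic set $\mathcal E$, with at most $\alpha n$ positions in each row and column, such that for $(i,j)\notin\mathcal E$,
$$\Pr(S_{ij}>0)\le\tfrac12-\rho,\qquad \Pr(S_{ij}<0)\le\tfrac12-\rho, \tag{6}$$
$$|\mathbb E\,\mathrm{clip}_B(M_{ij})-L_{ij}|\le\alpha B. \tag{7}$$

No bound is placed on the corruptions in $\mathcal E$. Condition (7) is used only for the initialization. It holds in each of the following cases:

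- $S_{ij}=0$.
- $S_{ij}$ has mean zero and $|M_{ij}|\le B$.
- $S_{ij}$ is symmetric, $|L_{ij}|\le B/2$ and $\Pr(|S_{ij}|>B/2)\le\alpha$.

The last case covers Gaussian outliers such as those in the experiments of [1].

Define
$$\chi=\max\{nB/\sigma,\ 1/\rho\}.$$
Then $\chi\ge2$ and $\chi\ge\mu r\kappa$, where $\kappa=\|L\|/\sigma$.

**Assumption 3** (Parameters). For a sufficiently large absolute constant $C_0$,
$$d\ge\chi^{C_0}\log^2n,\qquad \alpha\le\chi^{-C_0},\qquad \beta\ge\chi^{C_0}\,\frac{n\log n}{\sigma}.$$
The penalty $\beta$ is deterministic.

**Conventions.** The algorithm is equivariant under rescaling $M$, $B$ and $1/\beta$ together. In the lemmas and their proofs we therefore take $\sigma=n$. Then $B\le\chi$ and $\tau\le\chi^{-C_0}/\log n$.

We write $a\lesssim b$ if $a\le\chi^Cb$ for an absolute constant $C$ that does not depend on $C_0$. Lemmas 4–6 involve a number $A=\chi^{C_1}$ and hold for every sufficiently large absolute $C_1$. We fix $C_1$ first and $C_0$ afterwards. Put
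$$\varepsilon=\alpha+\sqrt{\log n/d},\qquad E_k=X_k-L,\qquad \eta_k=\|E_k\|_F/n.$$

**Lemma 1** (Sampling). With probability at least $1-n^{-4}$, the following hold.

(a) Each row and column of $\Omega$ has at most $2d$ entries. Its indicator matrix $\mathcal A$ satisfies $\|\mathcal A-p\mathbf 1\mathbf 1^\top\|\lesssim\sqrt{d\log n}$.

(b) $\|\widehat M-L\|\lesssim\varepsilon n$. The rows of $(\widehat M-L)Q_\star$ and the columns of $P_\star(\widehat M-L)$ have norm $\lesssim\varepsilon\sqrt n$.

(c) $f'(T)\ge(p/\chi)\|T\|_1$ for all $T\in\mathcal T$.

*Proof.* See Appendix A.

From now on we work on this event. By (c), $L$ minimizes the convex $\ell_1$ loss over $L+\mathcal T$, so $\mathcal Y$ is nonempty.

For $\Lambda^\star\in\mathcal Y$, define $\phi(T)_{ij}=|T_{ij}|-\Lambda^\star_{ij}T_{ij}$ on $\Omega^\circ$, and $\phi(T)_{ij}=0$ elsewhere. Each entry is a nonnegative, 2-Lipschitz function of $T_{ij}$. Since $\Lambda^\star\perp\mathcal T$,
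$$\|\phi(T)\|_1=f'(T)\ge(p/\chi)\|T\|_1\qquad(T\in\mathcal T). \tag{8}$$

The next lemma is an $\ell_2$ version of (8). It holds even when $\Lambda^\star$ lies on the boundary of $\mathcal Y$. Its second part is a quantitative form of Hoffman's error bound [31].

**Lemma 2** (Multipliers).

(a) For all $\Lambda^\star\in\mathcal Y$ and $T\in\mathcal T$, we have $\sqrt p\,\|T\|_F\lesssim\|\phi(T)\|_F$.

(b) If $\Lambda$ is supported on $\Omega$ and $\|\Lambda\|_\infty\le1$, then
$$\mathrm{dist}_F(\Lambda,\mathcal Y)\lesssim p^{-1/2}\|\mathcal P_{\mathcal T}\Lambda\|_F+\|\mathcal P_\Gamma(\Lambda+\mathrm{sign}\,S)\|_F .$$

*Proof.* See Appendix B.

**Lemma 3** (Geometry and step length).

(a) Let $X,X'$ have rank $r$, with $r$-th singular values at least $n/4$ and projectors $P,Q$ and $P',Q'$. Then
$$\|P-P'\|_F+\|Q-Q'\|_F\lesssim\frac{\|X-X'\|_F}{n},\qquad \|(I-P)X'(I-Q)\|_*\lesssim\frac{\|X-X'\|_F^2}{n}.$$

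(b) Let $X=L+E$ have rank $r$, with $\|E\|_{\rm rc}\le1/4$. Then $\sigma_r(X)\ge3n/4$ and $|Pe_i|,|Qe_j|\lesssim n^{-1/2}$. Moreover, $\|E\|_\infty+\|\mathcal P_{\mathcal T}E\|_\infty\lesssim\|E\|_{\rm rc}$.

(c) Let $X_k$ have rank $r$ and $\sigma_r(X_k)\ge n/2$. Then $X_{k+1}$ has rank $r$, and
$$\|X_{k+1}-X_k\|_F\lesssim\tau pn,\qquad \|N_k-(I-P_{k+1})G_k(I-Q_{k+1})\|_F\lesssim\tau^2p^2n .$$
This also holds for runs on subsets of $\Omega$. If $\|E_k\|_{\rm rc}\le1/4$, then in addition $\|X_{k+1}-X_k\|_{\rm rc}\lesssim\tau p$.

*Proof.* See Appendix C.

For $\Lambda^\star\in\mathcal Y$, put $W^\star=\tau\Lambda^\star$ and $\Xi^\star=L+W^\star$. The last two formulas of (2) map $\Xi^\star$ to $W^\star$ and $L$. Consequently $(Z_k-L)_{ij}(W_k-W^\star)_{ij}\ge0$ at every position. Define
$$\Phi_k=\|\Xi_k-\Xi^\star\|_F^2+A\tau p\|E_k\|_F^2,$$
$$D_k=\|X_{k+1}-Z_k\|_F^2+2\langle Z_k-L,\,W_k-W^\star\rangle .$$

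**Lemma 4** (Descent of the whole matrix). Suppose that $\|E_k\|_{\rm rc}\le1/4$ and $\|E_{k+1}\|_{\rm rc}\le2b$, where $\tau\le b\le1/(4A^2)$. Then, for every $\Lambda^\star\in\mathcal Y$,
$$D_k\ge\frac{\tau p}{Ab}\|E_{k+1}\|_F^2,\qquad \Phi_{k+1}\le\Phi_k-\tfrac12D_k .$$

*Proof.* See Appendix D.

To maintain the hypothesis of Lemma 4, we measure the subspace error seen by a single row or column:
$$m_k=\frac{\sqrt n}{d}\max\Big\{\max_i\sum_{j:(i,j)\in\Omega}|(Q_k-Q_\star)e_j|,\ \ \max_j\sum_{i:(i,j)\in\Omega}|(P_k-P_\star)e_i|\Big\}.$$

**Lemma 5** (Descent of one row or column). Suppose that $\|E_k\|_{\rm rc},\|E_{k+1}\|_{\rm rc}\le1/4$. Fix a row or a column, and let $\sqrt n\,x_k$ be its norm in $\Xi_k-\Xi^\star$. Then
$$x_{k+1}^2\le x_k^2-\tau p\Big(\frac{x_{k+1}}A-Au_k\Big),\qquad u_k=m_k+m_{k+1}+\eta_k+\eta_{k+1}+\tau .$$

*Proof.* See Appendix E.

Cauchy–Schwarz gives only $m_k\lesssim\eta_k/\sqrt p$. The next lemma removes the factor $p^{-1/2}$ for a limited time.

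**Lemma 6** (Leave-one-out bound). Outside a further event of probability $n^{-4}$, we have $\|E_0\|_{\rm rc}\le A\varepsilon$, and
$$m_k\le A(\eta_k+\tau+d^{-1/2})\qquad\text{whenever }k\tau p\le1/A .$$

*Proof.* See Appendix F.

We now state the main result in the original units.

**Theorem 7.** Let Assumptions 1–3 hold. Let $s=\min_\Gamma|S_{ij}|$, with $s=\infty$ if $\Gamma$ is empty. With probability at least $1-n^{-3}$, the iterates of Algorithm 1 satisfy, for all $k\ge0$,
$$\|U_kV_k-L\|_F\le\sigma\exp\Big(-\frac{k}{\chi^{C_0}K}\Big),\qquad K=\frac{\beta\sigma}{pn}+\frac1{\beta s}. \tag{9}$$
On the same event:

(i) $Z_k$ converges R-linearly to $L$, and $\Lambda_k$ converges R-linearly to an element of $\mathcal Y$.

(ii) Every row and column of every $U_kV_k-L$ has norm at most $\sigma/\sqrt n$.

(iii) Regardless of $s$,
$$\|U_kV_k-L\|_F\le\sigma\exp\Big(-\frac{kpn}{\beta\sigma}\Big)+\frac{7n\sqrt p}{\beta}.$$

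*Proof.* See Appendix G.

For example, suppose that $\chi$ is bounded, $s\ge p\sigma/n$, and $\beta$ has its smallest admissible value. Then $O(n\log^2n)$ samples and $O(p^{-1}\log n\,\log(1/\epsilon))$ iterations give relative accuracy $\epsilon$.

The matrix $L$ need not be a global minimizer of (1), since the corruptions in $\mathcal E$ may be arbitrarily large. The theorem shows that the iterates reach it nonetheless.

The constant $1/2$ in (6) is optimal for this algorithm.

**Proposition 8.** Let $r=1$ and $L=\mathbf 1\mathbf 1^\top$, with sampling as in Assumption 1. Let the $S_{ij}$ be independent with $\Pr(S_{ij}>0)\ge\frac12+\rho$. With probability at least $1-e^{-c\rho^2pn^2}$, where $c>0$ is absolute, there is no $\beta>0$ and no starting matrix $X_0$ for which $X_k\to L$.

*Proof.* See Appendix H.

## V. Conclusion

We have shown that the ADMM for the factorized $\ell_1$ model solves robust matrix completion exactly from $n\log^2n$ entries, up to polynomial factors in $\chi$, with a penalty that never changes. The result requires the true rank, a clipped spectral start, a sufficiently large penalty, and corruptions that satisfy Assumption 2 and are independent of the sampling. It does not cover dense noise, random initialization, or the online GRASTA method [3]. The optimal dependence on the rank and the condition number remains open.

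## Appendix A: Proof of Lemma 1

Part (a) follows from the Chernoff and matrix Bernstein inequalities [28].

For (b), condition (7) and $\|L\|_\infty\le B$ show that each row and column of $\mathbb E\widehat M-L$ has $\ell_1$ norm at most $3\alpha nB$. This matrix therefore has spectral norm $\lesssim\alpha n$. After multiplication by $Q_\star$, its rows have norm at most $3\alpha nB\nu\lesssim\alpha\sqrt n$.

The entries of $\widehat M-\mathbb E\widehat M$ are independent and bounded by $2B/p$, with variance at most $B^2/p$. Matrix Bernstein bounds its norm by $CBn\sqrt{\log n/d}$. A row of $(\widehat M-\mathbb E\widehat M)Q_\star$ is a sum of independent vectors of norm at most $2B\nu/p$, with total variance at most $B^2r/p$. The same inequality bounds its norm by a quantity $\lesssim\sqrt{n\log n/d}$. Columns are treated in the same way.

For (c), we use the standard symmetrization argument for $\ell_1$ subspace embeddings; see [27], [30]. Let $\delta_{ij}$ be the indicator of $\Omega$. We can write $f'(T)=\sum\zeta_{ij}(\delta_{ij}T_{ij})$, where $\zeta_{ij}(t)$ is $|t|$, $-t$ or $t$ according as $S_{ij}$ is zero, positive or negative. By (6),
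$$\mathbb Ef'(T)\ge2\rho p\|T\|_1-2p\|\mathcal P_{\mathcal E}T\|_1 .$$
If $R$ is supported on $\mathcal E$ and $\|R\|_\infty\le1$, then each of $P_\star R$, $RQ_\star$ and $P_\star RQ_\star$ has entries at most $\alpha n\nu^2$. By duality, $\|\mathcal P_{\mathcal E}T\|_1\le3\alpha\mu r\|T\|_1$ on $\mathcal T$. Hence $\mathbb Ef'(T)\ge\frac{3p}{2\chi}\|T\|_1$.

Let $J$ be the supremum of $|f'(T)-\mathbb Ef'(T)|$ over $T\in\mathcal T$ with $\|T\|_1\le1$. Let $R_{ij}=\epsilon_{ij}\delta_{ij}$, with independent random signs $\epsilon_{ij}$. Each $\zeta_{ij}$ is 1-Lipschitz and vanishes at zero. Symmetrization and contraction [27, Lemma 6.3 and Theorem 4.12] give
$$\mathbb Ee^{tJ}\le\mathbb E\exp\big(4t\|\mathcal P_{\mathcal T}R\|_\infty\big).$$

Each entry of $\mathcal P_{\mathcal T}R$ has the form $\sum c_{ij}R_{ij}$, with $\sum c_{ij}^2\le2\nu^2$ and $|c_{ij}|\le2\nu^2$. Since $\cosh x-1\le x^2$ for $|x|\le1$,
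$$\mathbb Ee^{tJ}\le2n^2\exp(32t^2p\nu^2)\qquad\text{when }8t\nu^2\le1 .$$
Taking $t=1/(128\chi\nu^2)$ yields
$$\Pr\big(J>p/(2\chi)\big)\le2n^2\exp\big(-d/(512\chi^2\mu r)\big).$$
This proves (c). ∎

## Appendix B: Proof of Lemma 2

**(a)** By (8) and $|\Omega|\le2nd$,
$$\|T\|_1\lesssim np^{-1/2}\|\phi(T)\|_F .$$
Write $T=TQ_\star+R$ with $R=P_\star T(I-Q_\star)$, and put $c_j=|Re_j|$. Then $|R_{ij}|\le\nu c_j$ and $|c|\le\|T\|_F$. Expanding $T$ in matrix units gives
$$\|c\|_1\le\nu(1+\sqrt n\,\nu)\|T\|_1\lesssim\sqrt{n/p}\,\|\phi(T)\|_F .$$

The matrix $e_iT_iQ_\star$ lies in $\mathcal T$. Its entries are at most $\nu|T_iQ_\star|$, so its $\ell_1$ norm is at least $|T_iQ_\star|/\nu$. Apply (8) to this matrix and use the Lipschitz property of $\phi$:
$$p\sqrt n\,|T_iQ_\star|\lesssim\sqrt{2d}\,|\phi(T)_i|+2\nu(\mathcal Ac)_i .$$
By Lemma 1(a), $|\mathcal Ac|\lesssim p\sqrt n\,\|c\|_1+\sqrt{d\log n}\,|c|$. Taking the Euclidean norm over $i$ and dividing by $\sqrt d$, we obtain
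$$\sqrt p\,\|TQ_\star\|_F\lesssim\|\phi(T)\|_F+\sqrt{\log n/d}\ \sqrt p\,\|T\|_F .$$
The same bound holds for $P_\star T$. Since $\|T\|_F\le\|TQ_\star\|_F+\|P_\star T\|_F$, the last term can be absorbed.

**(b)** Let $\widehat\Lambda$ agree with $\Lambda$ off $\Gamma$ and with $-\mathrm{sign}\,S$ on $\Gamma$. Let $\Lambda^\star$ be its projection onto the polytope $\mathcal Y$. The optimality conditions give
$$\widehat\Lambda-\Lambda^\star=\mathcal P_{\Omega^\circ}(R-T),$$
where $T\in\mathcal T$ and $R$ is normal at $\Lambda^\star$ to the cube $[-1,1]^{\Omega^\circ}$.

Normality means that $\phi(R)=0$. Hence $\|\phi(T)\|_F\le2\|\widehat\Lambda-\Lambda^\star\|_F$, and (a) gives $\|T\|_F\lesssim p^{-1/2}\|\widehat\Lambda-\Lambda^\star\|_F$. Normality also gives
$$\|\widehat\Lambda-\Lambda^\star\|_F^2=\langle R-T,\widehat\Lambda-\Lambda^\star\rangle\le\|T\|_F\,\|\mathcal P_{\mathcal T}\widehat\Lambda\|_F .$$
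Therefore $\|\widehat\Lambda-\Lambda^\star\|_F\lesssim p^{-1/2}\|\mathcal P_{\mathcal T}\widehat\Lambda\|_F$.

Finally, every $T\in\mathcal T$ satisfies $|T_{ij}|\le\nu(|T_iQ_\star|+c_j)$, with $c$ as in (a). The degree bound then gives $\|\mathcal P_\Omega\mathcal P_{\mathcal T}\|\lesssim\sqrt p$. So
$$\|\mathcal P_{\mathcal T}\widehat\Lambda\|_F\lesssim\|\mathcal P_{\mathcal T}\Lambda\|_F+\sqrt p\,\|\widehat\Lambda-\Lambda\|_F,$$
and (b) follows by the triangle inequality. ∎

## Appendix C: Proof of Lemma 3

**(a)** Use the identities
$$P-P'=(I-P')P-P'(I-P),\qquad (I-P')P=(I-P')(X-X')X^\dagger,$$
their analogues with $X$ and $X'$ exchanged or transposed, and
$$(I-P)X'(I-Q)=(I-P)P'\,(X'-X)(I-Q).$$
The nuclear norm of a product is at most the product of the Frobenius norms.

**(b)** We have $\|E\|_F\le n\|E\|_{\rm rc}\le n/4$, so $\sigma_r(X)\ge3n/4$. Taking row $i$ in the first two identities above, with $X'=L$, gives
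$$|(P-P_\star)e_i|\lesssim\frac{|E_i|+\nu\|E\|_F}{n}\lesssim\frac{\|E\|_{\rm rc}}{\sqrt n}.$$
The same holds for $Q$, and the bounds on $|Pe_i|$ and $|Qe_j|$ follow.

The bound on $\|E\|_\infty$ follows from $E=EQ+L(Q-Q_\star)$ and $|L_i|\lesssim\sqrt n$. Also, $|(\mathcal P_{\mathcal T}E)_{ij}|\le\nu|E_i|+\nu|Ee_j|+\nu^2\|E\|$.

**(c)** The entries of $G_k$ are at most $3\tau$, so $\|G_k\|\le6\tau d$. By (3),
$$\|X_{k+1}-X_k\|_F\le2\sqrt r\,\|G_k\|\lesssim\tau pn .$$
In particular, $X_{k+1}$ has rank $r$ and $\sigma_r(X_{k+1})\ge n/4$. By (a), $\|Q_{k+1}-Q_k\|_F\lesssim\tau p$. The estimate for $N_k$ now follows from (4).

Suppose that $\|E_k\|_{\rm rc}\le1/4$. By (b), the rows and columns of $G_kQ_k$ have norm $\lesssim\tau d/\sqrt n$. The matrix $X_k-G_kQ_k$ thus has rows of norm $\lesssim\sqrt n$, and its $r$-th singular value is at least $n/4$. Hence $|P_{k+1}e_i|\lesssim n^{-1/2}$. It follows that the rows and columns of $P_{k+1}G_k$ and $P_{k+1}G_kQ_k$ also have norm $\lesssim\tau d/\sqrt n$. Substituting in (3) finishes the proof. ∎

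## Appendix D: Proof of Lemma 4

Apply (5) to the entries $x,z,w$ of $E_{k+1}$, $Z_k-L$ and $W_k-W^\star$, and sum:
$$\|\Xi_{k+1}-\Xi^\star\|_F^2=\|\Xi_k-\Xi^\star\|_F^2-D_k+2\langle E_{k+1},N_k-W^\star\rangle. \tag{10}$$
Write $E=E_{k+1}=T+E^\perp$, with $T=\mathcal P_{\mathcal T}E$.

**The last term.** By (4),
$$\langle E,N_k-W^\star\rangle=-\langle(I-P_{k+1})L(I-Q_k),\,G_k\rangle-\langle E^\perp,W^\star\rangle .$$
Both $G_k$ and $W^\star$ have spectral norm $\lesssim\tau d$. Also,
$$(I-P_{k+1})L(I-Q_k)=(P_\star-P_{k+1})L(Q_\star-Q_k).$$
Lemma 3(a) therefore gives, for $A$ large enough,
$$2|\langle E,N_k-W^\star\rangle|\le A\tau p\big(\|E_k\|_F^2+\|E\|_F^2\big). \tag{11}$$

**The dissipation.** Every position contributes a nonnegative amount to $D_k$. On $\Omega^\circ$ we have $(W_k)_{ij}z=\tau|z|$, so the contribution there is
$$(x-z)^2+2\tau\phi(z),\qquad\text{where }\ \phi(x)\le\phi(z)+2|x-z|. \tag{12}$$
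Either $|x-z|\ge\phi(x)/4$ or $\phi(z)\ge\phi(x)/2$. The contribution is thus at least $\min\{\phi(x)^2/16,\ \tau\phi(x)\}$. Since $\|E\|_\infty\lesssim b$ and $\tau\le b$,
$$D_k\gtrsim(\tau/b)\|\phi(E)\|_F^2 .$$

By Lemma 3, $\|E^\perp\|_\infty\lesssim b$ and $\|E^\perp\|_*\lesssim\|E\|_F^2/n\lesssim b\|E\|_F$. Hence
$$\|\mathcal P_\Omega E^\perp\|_F^2=\langle\mathcal P_\Omega E^\perp,E^\perp\rangle\le2d\,\|E^\perp\|_\infty\|E^\perp\|_*\lesssim bp\|E\|_F^2 .$$
For $b\le1/(4A^2)$ and $A$ large, we have $\|T\|_F\ge\|E\|_F/2$. Lemma 2(a) then gives
$$\|\phi(E)\|_F\ge\|\phi(T)\|_F-2\|\mathcal P_\Omega E^\perp\|_F\gtrsim\sqrt p\,\|E\|_F .$$
This proves the lower bound on $D_k$.

By (10) and (11), $\Phi_{k+1}\le\Phi_k-D_k+2A\tau p\|E\|_F^2$. The last term is at most $2A^2bD_k\le D_k/2$. ∎

## Appendix E: Proof of Lemma 5

Consider row $i$ and write $E=E_{k+1}$. Call a row vector *small* if its Euclidean norm is $\lesssim\sqrt n\,u_k$ and its $\ell_1$ norm on $\Omega_i$ is $\lesssim du_k$.

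By Lemma 3(a) and the definition of $m_l$, the vector $v(Q_l-Q_\star)$ is small whenever $|v|\lesssim\sqrt n$ and $l\in\{k,k+1\}$. The following two vectors are therefore small:
$$E_i(I-Q_\star)=(X_{k+1})_i(Q_{k+1}-Q_\star),$$
$$E_i(I-Q_k)=E_i(I-Q_\star)-E_i(Q_k-Q_\star).$$

Sum (5) over row $i$, with the same substitution as in (10). By (12), each position of $\Omega^\circ$ dissipates at least
$$(x-z)^2+2\tau\phi(x)-4\tau|x-z|\ge2\tau\phi(x)-4\tau^2 .$$
The other positions dissipate nonnegative amounts. Thus
$$nx_{k+1}^2\le nx_k^2-2\tau\|\phi(E)_i\|_1+8\tau^2d+2\langle E_i,(N_k-W^\star)_i\rangle. \tag{13}$$

Applying (8) to $e_iE_iQ_\star$, as in Appendix B, gives $\|\phi(e_iE_iQ_\star)\|_1\gtrsim p\sqrt n\,|E_iQ_\star|$. The remainder $E_i(I-Q_\star)$ is small. Moreover,
$$\big||E_i|-\sqrt n\,x_{k+1}\big|\le|(W_k-W^\star)_i|\le3\tau\sqrt n .$$
It follows that
$$\|\phi(E)_i\|_1\ge d\big(\chi^{-C}x_{k+1}-\chi^Cu_k\big).$$

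Since $W^\star Q_\star=0$,
$$|\langle E_i,W^\star_i\rangle|=|\langle E_i(I-Q_\star),W^\star_i\rangle|\lesssim\tau du_k .$$
By (4),
$$\langle E_i,(N_k)_i\rangle=\langle E_i(I-Q_k),\ (G_k)_i-(P_{k+1}G_k)_i\rangle .$$
The vector $(G_k)_i$ is supported on $\Omega_i$ and has entries at most $3\tau$. Also, $|(P_{k+1}G_k)_i|\lesssim\tau d/\sqrt n$. So this inner product is $\lesssim\tau du_k$ in absolute value as well. Substituting in (13) and dividing by $n$ proves the claim for rows.

For column $j$, the two small vectors are
$$(I-P_\star)Ee_j=(P_{k+1}-P_\star)X_{k+1}e_j,\qquad (I-P_{k+1})Ee_j=(P_{k+1}-P_\star)Le_j .$$
The second is paired with $G_ke_j-G_kQ_ke_j$, where $|G_kQ_ke_j|\lesssim\tau d/\sqrt n$. The rest of the argument is unchanged. ∎

## Appendix F: Proof of Lemma 6

For each row or column, consider the run of Algorithm 1, including its initialization, with that row or column removed from $\Omega$. We treat row $i$ and mark this run with a prime. Columns are treated identically. The primed run is independent of $\Omega_i$. Implicit constants in this proof do not depend on $A$.

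**Step 1: Using independence.** Let $k_{\max}=\lfloor1/(A\tau p)\rfloor$. Call $l\le k_{\max}$ a *grid time* if it is a multiple of $\lceil k_{\max}/n\rceil$. There are at most $n+1$ grid times.

For a grid time $l$, put $c_j=|(Q'_l-Q_\star)e_j|$. By Bernstein's inequality and a union bound, with probability at least $1-n^{-4}$,
$$\sum_{j\in\Omega_i}c_j\le2p\|c\|_1+C\|c\|_\infty\log n \tag{14}$$
for all rows and grid times, and likewise for all columns.

Suppose that $\max_j|Q_ke_j|\lesssim n^{-1/2}$, $\sigma_r(X_k)\ge n/2$, and $\|Q_k-Q'_l\|_F\le\omega$. Then $\|c\|_1\lesssim\sqrt n(\eta_k+\omega)$ and $\|c\|_\infty\lesssim n^{-1/2}+\omega$. Replacing $Q_l'$ by $Q_k$ changes the sum in (14) by at most $\sqrt{2d}\,\omega$. Since $\log n\le\sqrt d$,
$$\frac{\sqrt n}d\sum_{j\in\Omega_i}|(Q_k-Q_\star)e_j|\lesssim\eta_k+\frac\omega{\sqrt p}+\frac1{\sqrt d}. \tag{15}$$

**Step 2: The initialization.** This step follows the approach of [21], [23]. The matrix $\widehat M'$ is $\widehat M$ with row $i$ set to zero. By Lemma 1(b), both matrices are within spectral distance $\lesssim\varepsilon n$ of $L$. So $X_0$ and $X_0'$ are within Frobenius distance $\lesssim\varepsilon n$ of $L$.

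The gap between the $r$-th and $(r+1)$-th singular values is at least $n/2$. Wedin's theorem [29] therefore gives
$$\|Q_0-Q_0'\|_F\lesssim\frac{\|(\widehat M-\widehat M')Q_0'\|_F+\|P_0'(\widehat M-\widehat M')\|_F}{n}=\frac vn,\qquad v=|\widehat M_iQ_0'|,$$
where we used $P_0'e_i=0$. Since $X_0=\widehat MQ_0$ and $X_0'=\widehat M'Q_0'$, it follows that $\|X_0-X_0'\|_F\lesssim v$.

Let $\theta=\max_j\max\{|P_0e_j|,|Q_0e_j|\}$. At $l=0$ we have $\|c\|_1\lesssim\sqrt n$ and $\|c\|_\infty\lesssim\theta+\nu+v/n$. By (14),
$$v\le\frac Bp\sum_{j\in\Omega_i}(\nu+c_j)\lesssim\sqrt n+\frac{\log n}d\,(n\theta+v).$$
The term in $v$ can be absorbed. Row $i$ of $X_0'$ is zero, so $|P_0e_i|\le|(X_0)_i|/\sigma_r(X_0)\lesssim v/n$. Maximizing over rows and columns gives $\theta\lesssim n^{-1/2}+\theta\log n/d$. Therefore
$$\theta\lesssim n^{-1/2},\qquad\|X_0-X_0'\|_F\lesssim\sqrt n. \tag{16}$$

Now (15), with $\omega\lesssim n^{-1/2}$, gives $m_0\lesssim\varepsilon$. Finally,
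$$(E_0)_i=\widehat M_i(Q_0-Q_\star)+(\widehat M-L)_iQ_\star$$
has norm $\lesssim\sqrt n(m_0+\varepsilon)$. Hence $\|E_0\|_{\rm rc}\lesssim\varepsilon$.

**Step 3: Stability.** For $A$ large, Lemma 3(c) shows by induction that $\|E_k\|_{\rm rc}\le1/4$ and $\sigma_r(X_k')\ge n/2$ for all $k\le k_{\max}$.

Let $\widetilde W_k,\widetilde G_k$ be $W_k,G_k$ with row $i$ set to zero. Put
$$\widetilde\Xi_k=X_k+\widetilde W_{k-1},\qquad \widetilde Z_k=\widetilde\Xi_k-\widetilde W_k,\qquad \Delta_k=\|\widetilde\Xi_k-\Xi_k'\|_F .$$
The variables with tildes and those with primes satisfy (2) with the same observation set. Thus $\|\widetilde W_k-W_k'\|_F\le\Delta_k$. The difference $H=X_{k+1}-X_{k+1}'$ consequently satisfies $\|H\|_F\le\Delta_k+\Delta_{k+1}$.

Apply (5) to the entries of $H$, $\widetilde Z_k-Z_k'$ and $\widetilde W_k-W_k'$. By monotonicity $zw\ge0$, so
$$\Delta_{k+1}^2\le\Delta_k^2+2\big\langle H,\ N_k-(G_k-\widetilde G_k)-N_k'\big\rangle .$$

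The matrix $G_k-\widetilde G_k$ has at most $2d$ nonzero entries, each at most $3\tau$. By Lemma 3(b), its projection onto the tangent space at $X_{k+1}$ has Frobenius norm $\lesssim\tau p\sqrt n$. By Lemma 3(c), the second argument of the inner product thus equals
$$(I-P_{k+1})\widetilde G_k(I-Q_{k+1})-(I-P'_{k+1})G_k'(I-Q'_{k+1}),$$
up to an error of Frobenius norm $\lesssim\tau p(\sqrt n+\tau pn)$.

By Lemma 3(a), each of the two displayed terms has inner product with $H$ of absolute value $\lesssim\tau d\|H\|_F^2/n$. Dividing by $\Delta_k+\Delta_{k+1}$, when this is nonzero, we get
$$\Delta_{k+1}-\Delta_k\lesssim\tau p\,\big(\Delta_k+\Delta_{k+1}+\sqrt n+\tau pn\big).$$
Choose $A$ larger than the implicit constant here. Since $k_{\max}\tau p\le1/A$, the discrete Gronwall inequality and (16) give
$$\|X_k-X_k'\|_F\lesssim\sqrt n+\tau pn\qquad(k\le k_{\max}).$$

**Step 4: Conclusion.** Let $l$ be the last grid time not exceeding $k$. Then $k-l<k_{\max}/n$, so Lemma 3(c) gives $\|X_k-X_l\|_F\lesssim1$. Hence $\|Q_k-Q_l'\|_F\lesssim n^{-1/2}+\tau p$. The bound on $m_k$ follows from (15). ∎

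## Appendix G: Proof of Theorem 7

We take $\sigma=n$ and work on the events of Lemmas 1 and 6. Implicit constants may now include powers of $A$.

**Step 1: The iterates stay incoherent.** Fix $\Lambda^\star\in\mathcal Y$ and define
$$b_0=\frac1{50A^2},\qquad b_k=\max\Big\{b_0-\frac{k\tau p}{18A},\ \frac{b_0}{\log n}\Big\},\qquad h_k=\Big(\frac{\Phi_k}{n^2}-16\tau^2p\Big)_+ .$$
Since $\tau\le b_{k+1}$,
$$b_k^2\le b_{k+1}^2\Big(1+\frac{\tau p}{6Ab_{k+1}}\Big). \tag{17}$$

We have $\Xi_k-\Xi^\star=E_k+W_{k-1}-W^\star$. The matrix $W_{k-1}-W^\star$ has squared Frobenius norm at most $8\tau^2pn^2$, and its $\|\cdot\|_{\rm rc}$ norm is at most $3\tau$. Using $A\tau p\le1$, we get
$$h_k\le3\eta_k^2,\qquad \eta_k^2\le2h_k+48\tau^2p. \tag{18}$$

We prove by induction that
$$\|\Xi_k-\Xi^\star\|_{\rm rc}\le b_k,\qquad h_k\le h_0\prod_{l=1}^k\Big(1+\frac{\tau p}{6Ab_l}\Big)^{-1}. \tag{19}$$
Lemma 6 gives the case $k=0$, together with $h_0\lesssim\varepsilon^2$.

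Assume (19) up to $k$. Then $\|E_k\|_{\rm rc}\le b_k+3\tau$, and Lemma 3(c) gives $\|E_{k+1}\|_{\rm rc}\le2b_{k+1}$. Lemma 4 with $b=b_{k+1}$, combined with (18), yields
$$h_{k+1}\Big(1+\frac{\tau p}{6Ab_{k+1}}\Big)\le h_k .$$
This is the second part of (19) at $k+1$. By (17), it implies $h_l\le h_0b_l^2/b_0^2$ for $l\le k+1$. Therefore $\eta_l\lesssim\varepsilon b_l+\tau$ for these $l$.

We claim that also
$$m_l\lesssim\varepsilon b_l+\tau+d^{-1/2}\qquad(l\le k+1). \tag{20}$$
If $l\tau p\le1/A$, this is Lemma 6.

Otherwise $l>50Ab_0/(\tau p)$. The sequence $(b_j)$ reaches $b_0/\log n$ within $18Ab_0/(\tau p)+1$ steps. After that, each factor in (19) is at most $\exp(-\tau p\log n/(12Ab_0))$. A further $24Ab_0/(\tau p)+1$ steps therefore bring the product below $n^{-2}$. So $h_l\le n^{-2}$, and (18) gives $\eta_l\lesssim1/n+\tau\sqrt p$. Now Cauchy–Schwarz suffices:
$$m_l\lesssim\eta_l/\sqrt p\lesssim\tau+d^{-1/2}.$$
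This proves (20).

Since $b_{k+1}\gtrsim1/\log n$, Assumption 3 now gives
$$u_k\lesssim\big(\varepsilon+(\tau+d^{-1/2})\log n\big)\,b_{k+1},\qquad\text{and hence}\qquad u_k\le\frac{b_{k+1}}{2A^2}.$$
If some row or column had $x_{k+1}>b_{k+1}$, then Lemma 5 and (17) would give
$$x_{k+1}^2\le b_k^2-\frac{\tau p\,b_{k+1}}{2A}\le b_{k+1}^2,$$
a contradiction. The induction is complete.

In particular, $\|E_k\|_{\rm rc}\le2b_0$ for every $k$, which proves (ii). Moreover, (19) gives $h_k\le h_0e^{-2k\tau p}$. By (18),
$$\eta_k\le e^{-k\tau p}+7\tau\sqrt p .$$
In the original units, this is (iii).

**Step 2: Linear convergence.** Lemma 4 now applies with $b=b_0$, at every $k$ and for every $\Lambda^\star\in\mathcal Y$. Put
$$\Psi_k=\min_{\Lambda^\star\in\mathcal Y}\Phi_k .$$
Fix $k$, let $\Lambda^\star$ attain this minimum, and let $D_k$ be the corresponding dissipation. Then
$$\Psi_{k+1}\le\Psi_k-\tfrac12D_k,\qquad \|E_{k+1}\|_F^2\le\frac{D_k}{\tau p}. \tag{21}$$

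We next bound the two terms in Lemma 2(b) for $\Lambda_k$. By (4), $W_k=N_k-(X_{k+1}-Z_k)$. Also, $\|\mathcal P_{\mathcal T}N_k\|_F\le\|P_\star N_k\|_F+\|N_kQ_\star\|_F$. Lemma 3(a) therefore gives
$$\|\mathcal P_{\mathcal T}W_k\|_F\lesssim\sqrt{D_k}+\tau p\big(\|E_k\|_F+\|E_{k+1}\|_F\big).$$

Suppose that $(W_k)_{ij}\ne W^\star_{ij}$ at a position of $\Gamma$. By (2), $(Z_k)_{ij}$ either equals $M_{ij}$ or lies on the side of $M_{ij}$ opposite to $L_{ij}$. Hence $|(Z_k-L)_{ij}|\ge s$. Since $|(W_k-W^\star)_{ij}|\le2\tau$,
$$\|\mathcal P_\Gamma(W_k-W^\star)\|_F^2\le\frac{2\tau}s\langle Z_k-L,\,W_k-W^\star\rangle\le\frac\tau sD_k .$$

In the present units, $K=1/(\tau p)+\tau/s$. Also, $\tau p\|E_k\|_F^2\le\Psi_k$. Lemma 2(b) and (21) thus give
$$\Psi_{k+1}\le3\|E_{k+1}\|_F^2+2\,\mathrm{dist}_F(W_k,\tau\mathcal Y)^2\lesssim KD_k+\tau\Psi_k .$$
Because $\tau\le\chi^{-C_0}$, combining this with (21) yields
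$$\Psi_{k+1}\le\tfrac12\Psi_k+\chi^CK(\Psi_k-\Psi_{k+1}).$$
Equivalently,
$$\Psi_{k+1}\le\Big(1-\frac1{2+2\chi^CK}\Big)\Psi_k. \tag{22}$$

For the same $\Lambda^\star$, we have $\Phi_{k+1}\le\Phi_k=\Psi_k$ and $\|W_k-W^\star\|_F\le\|\Xi_k-\Xi^\star\|_F$. Hence
$$\|E_{k+1}\|_F\le\|\Xi_{k+1}-\Xi^\star\|_F+\|W_k-W^\star\|_F\le2\sqrt{\Psi_k}.$$
Since $\Psi_0\lesssim(\varepsilon+\tau)^2n^2$ and $\|E_0\|_F\lesssim\varepsilon n$, inequality (22) proves (9).

Finally,
$$\|\Xi_{k+1}-\Xi_k\|_F^2=\|X_{k+1}-Z_k\|_F^2\le D_k\le2\Psi_k .$$
So $\Xi_k$ converges R-linearly, and by (2) so do $Z_k$ and $W_k$. As $\Psi_k\to0$, the limit of $\Xi_k$ lies in $L+\tau\mathcal Y$. This proves (i). ∎

## Appendix H: Proof of Proposition 8

The quantity $f'(L)$ is the number of observed entries with $S_{ij}\le0$ minus the number with $S_{ij}>0$. Its mean is at most $-2\rho pn^2$, and its variance is at most $pn^2$. By Bernstein's inequality, it is negative with the stated probability.

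Suppose that $X_k\to L$. By (2), $W_k$ eventually equals $-\tau\,\mathrm{sign}\,S$ on $\Gamma$. On $\Omega^\circ$ we have $|(W_k-W_{k-1})_{ij}|\le|(E_k)_{ij}|\to0$. Hence $G_k-W_k\to0$.

Let $\Lambda$ be a limit point of the bounded sequence $\Lambda_k$. Passing to the limit in (3) gives $\mathcal P_{\mathcal T}\Lambda=0$, so $\Lambda\in\mathcal Y$. Since $L\in\mathcal T$, this implies $f'(L)\ge\langle\Lambda,L\rangle=0$, a contradiction. ∎
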